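# Private Blotto in Motion: A Sharp Threshold between Balance and Chaos under the Mean Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Blotto game of Donahue and Kleinberg, users of two opposing types each pick one of $M$ items to label. When labels are averaged, every stable arrangement spreads users almost evenly, but often no stable arrangement exists. What becomes of the guarantee when users keep moving? We study the *recurrent* arrangements, which form the sink equilibria of single-user improving moves. We assume equally weighted items, a penalty high enough that no item is abandoned, and a minority of at least $CM$ users, where $C$ is an absolute constant.

If $M$ divides the size of the minority, the recurrent arrangements are exactly the evenly spread ones. Otherwise, for every $M\ge4$, there is a sharp transition where the majority is three times the minority. If the majority is at least $CM$ users short of this point, every recurrent arrangement is as even as integrality allows. If it is at least $CM$ users past it, improving moves lead from any arrangement to *every* arrangement that has both types on each item. This includes arrangements with all but $2M-2$ users on one item. Worst-case misallocated effort therefore jumps from at most $2M$ to within $4M$ of its largest possible value. We also determine the thresholds for three items ($3$ or $5$) and for two items ($9$ or $11$), which depend on divisibility.

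## 1 Introduction

A platform that asks its users to annotate posts does not get to assign the work. Users choose where to spend their attention, and partisan users choose with an eye to the result. Donahue and Kleinberg [2025] model this with the *Private Blotto* game. There are $N_a$ agents of type $A$ and $N_b\le N_a$ agents of type $B$. Each labels one of $M$ items, and each wants the outcomes of all items to be close to its own bias.

Their analysis makes a strong case for averaging the labels. Under the median outcome, a stable arrangement can misallocate a constant fraction of all effort. Under the mean outcome, every stable arrangement gives each item its even share of each type, up to one agent. The drawback is that the mean may have no stable arrangement, even in large populations.

**What does the mean guarantee when nothing is stable?** In that case the bound on misallocated effort says nothing, and agents keep moving forever. The instability comes only from rounding, so one might expect it to be harmless, with a few leftover agents chasing each other while everyone else stays evenly spread. To test this expectation we need a notion of long-run outcome that always exists.

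**Definition 1 (Recurrent arrangement).** A move is *improving* if one agent changes items and strictly lowers its own cost. An arrangement is *reachable* from another if a sequence of improving moves leads to it. An arrangement is *recurrent* if it is reachable from every arrangement that is reachable from it.

Stable arrangements are recurrent. If agents make improving moves at random, with every such move having positive probability, then almost surely the arrangements visited infinitely often are recurrent. How much effort can a recurrent arrangement misallocate?

A small example shows that the expectation can fail. Take two items and 30 agents, and write $(a,b)$ for an item with $a$ agents of type $A$ and $b$ of type $B$:

$$(13,1),(14,2)\ \to\ (11,1),(16,2)\ \to\ (11,3),(16,0)\ \to\ (26,3),(1,0).$$

Each arrow consists of improving moves, made one agent at a time. An even arrangement turns into one with 29 agents on a single item. We determine when this kind of collapse is possible in large populations.

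### 1.1 Motivating examples and further related work

Suppose that a platform repeatedly shows a user one alternative post, and the user switches if switching helps their side. The platform never forces a move, but its feed determines the order in which moves are offered. Reachability measures how much this order can matter. The same reading applies to activists who shift between issues as the news draws attention to them.

The closest work is Donahue and Kleinberg [2025]. They mention that instability may cause cycles, but their results concern stable arrangements. Our Lemma 2 adapts the moves in the proof of their Theorem 4. Casella, Laslier and Macé [2016] study a different decentralized Blotto game, which arises from storable votes under majority rule.

The classes of mutually reachable recurrent arrangements are *sink equilibria*. Goemans, Mirrokni and Vetta [2005] introduced this notion, using best responses, to measure efficiency in games that cycle. Versions with better responses are studied by Papadimitriou and Piliouras [2019] and by Biggar and Papadimitriou [2025]. We use strictly better responses. Our use of the word "chaos" follows the literature on McKelvey's theorem [1976], which says that an agenda setter can lead spatial majority voting anywhere when it has no equilibrium.

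Asymmetry is known to destabilize proportional contests with divisible effort. Puu [1991] showed that best responses in an equivalent duopoly lose stability at the cost ratio $3+2\sqrt2$. See also Wärneryd [2018] and Ghosh and Goldberg [2023]. A recent preprint [arXiv:2612.39751] gives convergence conditions and periodic orbits for continuous best-response dynamics in Lottery Blotto. Those works concern players who control divisible effort. Here every agent controls one indivisible unit, and the thresholds come from that indivisibility.

### 1.2 Overview of results

Our results concern the mean outcome with two types and equally weighted items. We use the same lower bound on the penalty for empty items as Donahue and Kleinberg, and we assume $N_b\ge CM$ for a large absolute constant $C$.

When $M$ divides $N_b$, the recurrent arrangements are stable and evenly spread. In all other cases, the ratio $N_a/N_b$ should be compared with the following number.

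**Definition 2 (Critical ratio).**

$$\theta=\begin{cases}3&\text{if }M\ge4,\text{ or if }M=3\text{ and }3\nmid N_a,\\ 5&\text{if }M=3\text{ and }3\mid N_a,\\ 9&\text{if }M=2\text{ and }N_a\text{ is odd},\\ 11&\text{if }M=2\text{ and }N_a\text{ is even}.\end{cases}$$

Section 3 treats $N_a\le\theta N_b-CM$, where instability is harmless. For $M\ge3$, the bound that Donahue and Kleinberg prove for stable arrangements extends unchanged to all recurrent ones.

Section 4 treats $N_a\ge\theta N_b+CM$. For $M\ge3$, every arrangement with both types on each item is then reachable from every starting point. For $M=2$, all agents but one can be driven onto one item. Section 5 discusses the implications, and Appendix A contains the proofs of the lemmas and theorems.

## 2 Model

### 2.1 Agent cost

There are $M\ge2$ items and $N=N_a+N_b$ agents. An *arrangement* lists the numbers $(a_i,b_i)$ of agents of each type on each item $i$. We write $n_i=a_i+b_i$. The outcome of a nonempty item is the mean of the biases on it. An agent pays its distance from each outcome, plus $c$ for each empty item. After scaling the two biases to be at distance 1, a type $A$ agent has cost

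$$\sum_{i:\,n_i>0}\frac{b_i}{n_i}+c\cdot\#\{i:n_i=0\}.$$

The cost of type $B$ is symmetric. An arrangement is *stable* if it has no improving move. Its *misallocated effort* is $\sum_i\big(|a_i-N_a/M|+|b_i-N_b/M|\big)$.

**Standing assumptions.** Throughout, $c\ge1/2$ and $N_a\ge N_b\ge CM$. The constant $C$ is sufficiently large and does not depend on any parameter of the game.

**Definition 3.** An arrangement is *balanced* if $|a_i-a_j|\le1$ and $|b_i-b_j|\le1$ for all $i,j$. It is *contested* if $a_i,b_i\ge1$ for all $i$.

### 2.2 Improving moves

A *transfer* moves some agents of one type, one at a time, from a *source* item $i$ to a nonempty *target* item $j$, without emptying the source. For these two items, write

$$s_a=a_i+a_j,\qquad s_b=b_i+b_j,\qquad n=s_a+s_b.$$

In the next lemma, all counts are taken *after* the move or transfer.

**Lemma 1.**

(a) No improving move empties an item.

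(b) Consider a move in a transfer. For a type $A$ move, put $g=a_j-a_i$, $Y=b_j-b_i$ and $d=g+Y-1$. The move is improving exactly when

$$Y(n^2+d^2-1)>2nd\,s_b.\tag{1}$$

For a type $B$ move, put $h=b_j-b_i$, $X=a_i-a_j$ and $E=X-h+1$. The move is improving exactly when

$$2nE\,s_a>X(n^2+E^2-1).\tag{2}$$

(c) If the last move of a transfer is improving, then all of its moves are. For type $A$, it suffices that $b_j>0$ and $b_j/n_j^2\ge b_i/n_i^2$. The symmetric statement holds for type $B$.

(d) Inequality (1) holds if, for some integer $\kappa\ge1$, we have $Y\ge1$, $0\le g\le\kappa Y+1$ and $s_a>(2\kappa+1)s_b$.

## 3 Smaller majorities: $N_a\le\theta N_b-CM$

We begin with two facts that hold at every ratio. The first says that balance can always be restored.

**Lemma 2.** A balanced arrangement is reachable from every arrangement. In particular, every stable arrangement is balanced.

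The second says that instability is common. Donahue and Kleinberg exhibit an infinite unstable family with two items. In fact, asymptotically at least a $(1-1/M)^2$ fraction of all populations have no stable arrangement.

**Lemma 3.** If $M$ divides neither $N_a$ nor $N_b$, and $\lfloor N_a/M\rfloor>\lfloor N_b/M\rfloor$, then no arrangement is stable.

The main result of this section shows that, below the critical ratio, the resulting cycles stay small.

**Theorem 1.** Let $c\ge1/2$ and $N_a\ge N_b\ge CM$.

- If $M\mid N_b$, then the recurrent, stable and balanced arrangements coincide.
- If $M\nmid N_b$ and $N_a\le\theta N_b-CM$, then every recurrent arrangement satisfies $|b_i-N_b/M|<1$ for all $i$. It also satisfies $|a_i-N_a/M|\le1$ when $M\ge3$, and $|a_i-N_a/M|\le2$ when $M=2$. When $\theta=3$, it is balanced.

To see where the number 3 comes from, consider a type $A$ agent on an item $(a,b)$ who is offered an item $(a,b+1)$. The extra opponent raises the agent's influence by a relative amount of about $1/b$. The larger crowd lowers it by about $4/(a+b)$. The agent therefore accepts roughly when $a>3b$. The next lemma makes this precise and covers larger gaps.

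**Lemma 4.** Suppose that the type $A$ counts of any two items differ by at most 4, and the type $B$ counts by at most 1. Consider an improving move from $i$ to $j$, with counts taken before the move.

(a) If the mover has type $A$ and $a_j\ge a_i$, then $N_a\ge(2g-1)N_b-15M$, where $g=a_j-a_i+2$.

(b) If the mover has type $B$ and $b_j\ge b_i$, then $a_i-a_j>2(b_j-b_i+1)$.

The four critical ratios are the values of $2g-1$ at $g=2,3,5,6$.

## 4 Larger majorities: $N_a\ge\theta N_b+CM$

Above the critical ratio, the estimate in Section 3 suggests only that one agent can take one step further from balance. We show that this step can be amplified until nothing of the balance remains.

### 4.1 Three or more items

**Theorem 2.** Let $M\ge3$, $c\ge1/2$, $N_b\ge CM$ and $M\nmid N_b$. If $N_a\ge\theta N_b+CM$, then every contested arrangement is reachable from every arrangement. Hence there is exactly one sink equilibrium, and it contains all contested arrangements. From a balanced start, $O(N^2)$ moves suffice.

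We prove the theorem through four lemmas. The main device is a cycle on three items, which we call a *carousel*.

A *profile* consists of nonnegative integers $x_1\le x_2\le x_3$ and $y_1\le y_2\le y_3$. These are the type $A$ and type $B$ counts on the three items, each list sorted separately. A profile has four *positions*, in which the order of the items is ignored.

| Position | The three items hold | Next step |
|---|---|---|
| 1 | $(x_1,y_3),\ (x_2,y_1),\ (x_3,y_2)$ | $A_1$ |
| 2 | $(x_1,y_1),\ (x_2,y_3),\ (x_3,y_2)$ | $B_1$ |
| 3 | $(x_1,y_2),\ (x_2,y_3),\ (x_3,y_1)$ | $A_2$ |
| 4 | $(x_1,y_2),\ (x_2,y_1),\ (x_3,y_3)$ | $B_2$ |

In step $A_k$, type $A$ agents leave the item with $y_1$ for the item with $y_3$, until these items have traded the counts $x_k$ and $x_{k+1}$. In step $B_k$, type $B$ agents leave the item with $x_3$ for the item with $x_1$, until these items have traded $y_k$ and $y_{k+1}$. Each step leads to the next position, and $B_2$ returns to position 1.

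**Definition 4 (Live profile).** A profile with $x_1,y_2\ge1$ is *live* if the following hold for $k=1,2$:

- inequality (1), with source $(x_k,y_1)$ and target $(x_{k+1},y_3)$;
- inequality (2), with source $(x_3,y_k)$ and target $(x_1,y_{k+1})$.

Two profiles are *adjacent* if they have the same totals and differ only in one pair $(x_k,x_{k+1})$, or only in one pair $(y_k,y_{k+1})$.

By Lemma 1(c), a live carousel can turn forever. By stopping one of its steps early or late, we can also change its shape.

**Lemma 5.** If $P$ and $P'$ are adjacent live profiles, then every position of $P'$ is reachable from every position of $P$.

It remains to find a long chain of live profiles. Lemma 6 gives one that starts with the leftover agents of a nearly even arrangement and ends with the minority driven off an item.

**Lemma 6.** Under the hypotheses of Theorem 2, from every balanced arrangement we can reach one of the following form. For some $\Delta\ge0$ and some $m$ with $|m-N_b/M|\le1$, three items hold

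$$m\,(2.46+\Delta,\ 0),\qquad m\,(5.07+\Delta,\ 1.18),\qquad m\,(1.47+\Delta,\ 1.82),$$

up to 2 agents in each entry. The entry 0 is exact. Every other item is within 1 of $(N_a/M,N_b/M)$ in each entry.

An item with only one type acts as a reservoir. Its agents gain nothing by staying, so all but the last will go to any item that has an opponent. One reservoir can be used to create a second, and together they can drain every other item. Call an arrangement *segregated* if one item holds $(N_a-M+2,0)$, one holds $(0,N_b-M+2)$, and all others hold $(1,1)$.

**Lemma 7.** A segregated arrangement is reachable from the arrangement in Lemma 6.

**Lemma 8.** If $M\ge3$, every contested arrangement is reachable from every segregated arrangement.

Lemmas 2, 6, 7 and 8, applied in this order, give the reachability claim of Theorem 2.

### 4.2 Two items

With two items there is no room for a carousel. The types can only chase each other back and forth, and this requires a larger majority.

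**Theorem 3.** Let $M=2$, $c\ge1/2$, and let $N_b\ge2C$ be odd. If $N_a>\theta N_b$, then from every arrangement we can reach one with $N-1$ agents on a single item.

### 4.3 Misallocated effort

By convexity, no arrangement has misallocated effort above $2(1-1/M)N$. The contested arrangement with $(1,1)$ on all items but one has misallocated effort $2(1-1/M)(N-2M)$. The arrangement in Theorem 3 has misallocated effort $N-2$. Together with Theorem 1, these values give the following answer to our question.

**Corollary 1.** Under the standing assumptions, suppose that $M\nmid N_b$. Let $W$ be the largest misallocated effort of a recurrent arrangement.

- If $N_a\le\theta N_b-CM$, then $W\le2M$ for $M\ge3$, and $W\le5$ for $M=2$.
- If $N_a\ge\theta N_b+CM$, then $W\ge2(1-1/M)(N-2M)$.

Thus adding $O(1)$ majority agents per item takes the worst case from $O(M)$ to within $4M$ of the maximum possible.

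Theorem 2 also applies to the outcomes themselves. Place one type $A$ agent on each of $M-1$ items, and spread all but one of the type $B$ agents evenly over those items. Put everyone else on the last item. This arrangement is recurrent, and the minority supplies nearly all the labels on every item but one.

## 5 Discussion

Judged by its stable arrangements, the mean outcome uses effort almost perfectly. Judged by its recurrent arrangements, its performance depends on the population. With at least four items and many agents per item, the guarantee survives when the majority is below three quarters of the population. Above that share, and unless the minority divides evenly among the items, the order of moves can select any contested arrangement. A designer who relies on the mean in a lopsided community should therefore also consider how users are directed to items.

These are worst-case results, like bounds on the price of anarchy. Our paths use long runs of moves between the same two items. We do not estimate how often uniformly random moves would visit a badly misallocated arrangement, and we expect such visits to be rare. For $M\ge3$, our moves also need not be best responses, and the thresholds for best responses may be higher. Finally, we have not optimized $C$. It would be interesting to know how much of the picture remains when each item receives only a handful of labels.

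## A Proofs for Main Body

### A.1 Moves and smaller majorities

**Proof of Lemma 1.** Consider a type $A$ agent and an item of size $r$ with $b$ opponents. Joining the item, if it is nonempty, gains

$$\frac{b}{r(r+1)}\le\frac12.$$

Leaving the item, if $r\ge2$, loses

$$\frac{b}{r(r-1)}\le\frac1r.$$

Emptying an item loses $c\ge1/2$, and filling an empty item gains $c$. This proves (a), which is also part of Lemma 1 of Donahue and Kleinberg.

With counts taken after the move, a type $A$ move is improving exactly when

$$\frac{b_j}{n_j(n_j-1)}>\frac{b_i}{n_i(n_i+1)}.\tag{3}$$

Since $d=n_j-n_i-1$, we have $4n_j(n_j-1)=(n+d)^2-1$ and $4n_i(n_i+1)=(n-d)^2-1$. Clearing denominators gives (1). Exchanging the types gives (2), with $E=-(n_j-n_i-1)$. This proves (b).

During a transfer, the left side of (3) never increases and the right side never decreases. The left side exceeds $b_j/n_j^2$ when $b_j>0$, and the right side is at most $b_i/n_i^2$. This proves (c).

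In (d), we have $0\le d\le(\kappa+1)Y$ and $2(\kappa+1)s_b\le n-1$. Hence $2nd\,s_b\le Yn(n-1)<Y(n^2-1)$, which implies (1). ∎

**Proof of Lemma 2.** While some item is empty, move an agent to it from an item of size at least 3. This gains at least $1/2$ and loses at most $1/3$. We may therefore assume that no item is empty.

We show that from an unbalanced arrangement, one or two improving moves decrease

$$\Big(\sum_i n_i^2,\ \sum_i(a_i^2+b_i^2)\Big)$$

lexicographically. This suffices, because there are finitely many arrangements.

Choose items $i,j$ whose counts of some type differ by at least 2. We may assume that both types occur on this pair. Indeed, if the pair has no type $B$ agent, then some other item has at least two, and we pair that item with $i$ instead. The case of no type $A$ agent is symmetric.

Order the items so that $n_i\ge n_j$. The rest of the argument is symmetric in the types, so assume $a_i/n_i\ge a_j/n_j$. Then $a_i>0$ and $b_j>0$.

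*Case 1: $n_i\ge n_j+2$.* A type $A$ move from $i$ to $j$ gains $(b_j/n_j)/(n_j+1)$ and loses $(b_i/n_i)/(n_i-1)$. The gain is strictly larger unless the proportions are equal and $n_i=n_j+2$. In that event, $a_i-a_j$ and $b_i-b_j$ are positive integers with sum 2, contrary to the choice of the pair. So the move is improving, and it lowers the first sum.

*Case 2: $n_i=n_j+1$.* Here $a_i>a_j$. The choice of the pair then forces $a_i\ge a_j+2$ and $b_j>b_i$. A type $A$ move from $i$ to $j$ gains $b_j/(n_in_j)$ and loses $b_i/(n_in_j)$, so it is improving. It preserves the first sum and lowers the second.

*Case 3: $n_i=n_j=r$.* Here $a_i\ge a_j+2$ and $b_j\ge b_i+2$. Since $b_i\le r-2$, we have $b_j(r-1)>b_i(r+1)$. So a type $A$ move from $i$ to $j$ is improving. A type $B$ move from $j$ to $i$ then gains $(a_i-1)/(r(r-1))$ and loses $(a_j+1)/(r(r+1))$, so it is also improving. Together the two moves preserve the first sum and lower the second. ∎

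**Proof of Lemma 3.** By Lemma 2, it suffices to consider a balanced arrangement. Neither the $a_i$ nor the $b_i$ are constant, so some two items differ in both counts. For this pair, $s_a>s_b$.

If the items are $(a+1,b)$ and $(a,b+1)$, a type $A$ move from the first to the second satisfies (1), which reads $n^2>2ns_b$. If they are $(a+1,b+1)$ and $(a,b)$, a type $B$ move from the first to the second satisfies (2), which reads $2ns_a>n^2$. ∎

**Proof of Lemma 4.** For any two items, $|s_a-2N_a/M|\le8$ and $|s_b-2N_b/M|\le2$. In particular, $2s_a\ge n-10$, and $n$ is large.

(a) Here $2\le g\le6$ and $|Y|\le1$, so $d\ge0$. Thus (1) forces $Y=1$ and $d=g$. It then gives $n^2+35>2ng\,s_b$, so $n\ge2g\,s_b$. This says that $s_a\ge(2g-1)s_b$. Substituting the bounds on $s_a$ and $s_b$ gives the claim.

(b) Here $h\in\{2,3\}$ and $|X|\le4$. If $X\le0$, then (2) reads

$$2n(|X|+h-1)s_a<|X|(n^2+E^2-1).$$

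The left side is at least $(|X|+1)n(n-10)$, and the right side is at most $|X|(n^2+35)$. This is impossible for large $n$.

So $X>0$. Then (2) forces $E\ge1$ and $2nE\,s_a>Xn^2$. Since $s_a\le n$, we get $2E>X$. This is the claimed inequality $X>2(h-1)$. ∎

**Proof of Theorem 1.** Suppose first that $M\mid N_b$. In a balanced arrangement, every type $A$ move has $Y=0$ and $d\ge0$, so it fails (1). Lemma 4(b) excludes type $B$ moves. Thus balanced arrangements are stable, and hence recurrent. By Lemma 2, every recurrent arrangement reaches a balanced one and must then equal it.

Now suppose that $M\nmid N_b$ and $N_a\le\theta N_b-CM$. Let $\mathcal K$ be the set of arrangements whose type $B$ counts differ by at most 1 and whose type $A$ counts satisfy the following condition.

- If $\theta=3$, they differ by at most 1.
- If $\theta=5$, they are all equal or are three consecutive integers.
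- If $\theta=9$, they differ by 1 or 3.
- If $\theta=11$, they differ by 0, 2 or 4.

We claim that no improving move leaves $\mathcal K$.

Consider a type $B$ move with $b_j\ge b_i$. By Lemma 4(b), it requires a type $A$ gap of at least 3, which $\mathcal K$ excludes when $M\ge3$. When $M=2$, the number $N_b$ is odd, so $b_j=b_i+1$ and the required gap is at least 5. This is also excluded. Therefore every improving type $B$ move just swaps two type $B$ counts.

A type $A$ move with $a_j<a_i$ stays in $\mathcal K$. A type $A$ move that leaves $\mathcal K$ has $g$ at least $2,3,5,6$ in the four respective cases. Lemma 4(a) then gives $N_a\ge\theta N_b-15M$, a contradiction. This proves the claim.

By Lemma 2, every recurrent arrangement reaches a balanced arrangement, and so is reachable from it. All balanced arrangements lie in $\mathcal K$, so all recurrent ones do too. The stated bounds follow. ∎

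### A.2 The carousel

**Proof of Lemma 5.** Suppose that the profiles differ in $(x_k,x_{k+1})$. Turn the carousel of $P$ until step $A_k$ is due. The source then holds $(x_{k+1},y_1)$, and the target holds $(x_k,y_3)$.

Transfer $x'_{k+1}-x_k$ agents. This number is nonnegative, since $x'_{k+1}\ge(x_k+x_{k+1})/2$. The transfer ends with source $(x'_k,y_1)$ and target $(x'_{k+1},y_3)$. Its last move is improving because $P'$ is live, so all of its moves are improving.

We are now at a position of $P'$, and can turn its carousel to any other position. The argument for $(y_k,y_{k+1})$ is the same, using step $B_k$. ∎

**Proof of Lemma 6.** The proof uses an absolute integer constant $t$, fixed in Step 3. We take $C$ large compared with $t$. For a profile, write $X=x_3-x_1$ and $Y=y_3-y_1$.

**Step 1: Choosing three items.** If $M\nmid N_a$, take two items that differ in both counts, together with any third item. Their profile has $X=Y=1$.

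If $M\mid N_a$, every item is $(a,b)$ or $(a,b+1)$, and both kinds occur. Move a type $A$ agent from the first kind to the second. This is improving by Lemma 1(d) with $\kappa=1$, and it produces items $(a-1,b)$ and $(a+1,b+1)$.

If $M\ge4$, take two untouched items. If one of them is $(a,b)$, add the item $(a+1,b+1)$. Otherwise add $(a-1,b)$. Again $X=Y=1$. If $M=3$, then $\theta=5$, and we take all three items. Their type $A$ counts are consecutive, so $X=2$ and $Y=1$.

In each case, the three items form a position of their profile. When $X=Y=1$, they are determined up to order by which $y$ value accompanies the unrepeated $x$ value. That value is $x_1$ or $x_3$, and each of these meets every $y_k$ in some position. When $X=2$, the items form position 2 or position 4.

Let $\bar a$ and $m$ be the average type $A$ and type $B$ counts of the three items. They are within 1 of $N_a/M$ and $N_b/M$. Hence $\bar a\ge\theta m+C-6$ and $m\ge C-1$. The other items are not touched again in this proof.

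**Step 2: Growing to any constant size.** Describe a sorted triple by its two consecutive gaps $(p,q)$. We *widen* the triple, keeping its total fixed, by replacing its gaps with

$$(p+2,\ q-1)\quad\text{if }p\le q,\qquad\qquad(p-1,\ q+2)\quad\text{if }p>q.$$

This changes two consecutive entries and raises the range by 1. Let $P(X,Y)$ be the profile obtained by widening the two initial triples to ranges $X$ and $Y$. Changing $X$ or $Y$ by 1 gives an adjacent profile.

If the initial range is 1, then $|p-q|\le2$ always holds. Each gap of a triple of range $R$ is then at most $\lfloor R/2\rfloor+1$. If the initial gaps are $(1,1)$, then $p-q\in\{0,3\}$ always holds, and each gap is at most $(R+3)/2$.

We claim that, for $X,Y\le20t+1$, the profile $P(X,Y)$ is live whenever

$$3\lfloor Y/2\rfloor\le X\le2Y+1.\tag{4}$$

For large $C$, all pair totals involved satisfy $s_a>\theta s_b$.

If $\theta=3$, each $x$ gap is at most $Y+1$. If $\theta=5$, each $x$ gap is at most $Y+2\le2Y+1$. So (1) holds by Lemma 1(d), with $\kappa=1$ or $\kappa=2$ respectively.

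Each $y$ gap $h$ is at most $X/3+1$, so $2X/3\le E\le X+1$. Therefore

$$2nE\,s_a\ \ge\ X\Big(n^2+\frac{n(s_a-3s_b)}3\Big)\ \ge\ X\Big(n^2+\frac n3\Big).$$

This gives (2), because $n$ is large compared with $t^2$. The claim follows.

Now raise the initial $(X,Y)$ to $(3,1)$, and then repeat

$$(2Y+1,\,Y)\to(2Y+1,\,Y+1)\to(2Y+2,\,Y+1)\to(2Y+3,\,Y+1)$$

until $(20t+1,10t)$. Finally, lower $X$ one unit at a time to $18t$. All these pairs satisfy (4), so Lemma 5 brings us to $P(18t,10t)$.

The extreme entries of a triple with mean $\mu$, range $R$ and gaps $(p,q)$ are $\mu\mp R/2-(p-q)/6$. Thus $x_1,x_3$ are now within $1/2$ of $\bar a\mp9t$, and $y_1,y_3$ are within $1/2$ of $m\mp5t$.

**Step 3: Growing until $y_1=0$.** For $k=1,2$, define

$$F_k=Y(x_k+x_{k+1}-y_1-y_3)-2(y_1+y_3)(x_{k+1}-x_k),$$

$$G_k=x_1(x_3+y_k)^2-x_3(x_1+y_{k+1})^2.$$

A profile with strictly increasing triples and $x_1\ge1$ is live if all four quantities are nonnegative. Indeed, $F_k\ge0$ says that $Yn\ge2s_b(g+Y)$. This implies (1), since $1\le d<g+Y$. The inequality $G_k\ge0$ is the sufficient condition in Lemma 1(c).

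These inequalities are homogeneous. They are also preserved when the same positive real number is added to $x_1,x_2,x_3$. This is clear for $F_k$. With $h=y_{k+1}-y_k$, the inequality $G_k\ge0$ is equivalent to

$$2(X-h)\frac{s_a}{n}\ \ge\ X\Big(1+\frac{(X-h)^2}{n^2}\Big).$$

This forces $X>h$. As $s_a$ grows with $s_b$ fixed, the left side does not decrease and the right side decreases.

For $0<\tau\le3/10$, consider the curve

$$\xi(\tau)=3\big((1-\tau)^2,\ 1-2\tau^2,\ (1+\tau)^2\big),$$

$$\eta(\tau)=\Big(1-\tfrac{10}3\tau,\ \ 1+2\tau^2,\ \ 1+\tfrac{10}3\tau-2\tau^2\Big).$$

The triples have totals 9 and 3, and each of their gaps is at least $2\tau$. At $(x,y)=(\xi,\eta)$, expansion gives

$$F_1=\tau\Big(\tfrac83-12\tau+\tfrac{88}3\tau^2-34\tau^3\Big),\qquad F_2=\tau\Big(\tfrac83-4\tau+\tfrac{16}3\tau^2+38\tau^3\Big).$$

The first bracket is at least $\frac83-12\tau+19\tau^2>0.7$. The second is larger than 1.

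Next, $G_k=3H_k^-H_k^+$, where

$$H_k^\pm=(1-\tau)(\xi_3+\eta_k)\pm(1+\tau)(\xi_1+\eta_{k+1}).$$

We have $H_k^+\ge1$, and

$$H_1^-=\tau\Big(\tfrac23+\tfrac43\tau-8\tau^2\Big),\qquad H_2^-=\tau\Big(\tfrac23+\tfrac23\tau-6\tau^2\Big).$$

Both brackets are concave and exceed $0.3$ at $\tau=0$ and $\tau=3/10$. Hence all of $F_1,F_2,G_1,G_2$ are at least $0.7\tau$ along the curve.

Put $\Delta=\bar a/m-3\ge0$, and let

$$z(\tau)=m\big(\xi(\tau)+(\Delta,\Delta,\Delta),\ \eta(\tau)\big).$$

This point has the same totals as our three items. Consider nonnegative integer triples whose six entries are within 2 of $z(\tau)$. Subtracting $m\Delta$ from the $x$ entries and dividing by $m$ gives a point within $2/m$ of $(\xi(\tau),\eta(\tau))$.

The four polynomials are Lipschitz on a fixed compact neighborhood of the curve. So there is an absolute integer $t\ge2$ such that all four are nonnegative at this point whenever $\tau m\ge3t/2$. For such $\tau$, the gaps of $z(\tau)$ exceed 4, so the integer triples are strictly increasing. By homogeneity and the translation property, they form a live profile.

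At $\tau_0=3t/(2m)$, the extreme entries of $z(\tau_0)$ are $\bar a\mp9t$ and $m\mp5t$, up to errors of order $t^2/m$. For large $C$, they are therefore within 1 of the extreme entries of $P(18t,10t)$.

Replace the four extreme entries of this profile, one at a time, by the nearest integers to those of $z(\tau_0)$. Then increase $\tau$ to $3/10$, updating these rounded entries one at a time. At each update, adjust the corresponding middle entry to preserve the total.

Each update gives an adjacent profile. Its extreme entries are within 1 of $z(\tau)$, its middle entries are within 2, and all entries are nonnegative. All these profiles are therefore live, and Lemma 5 lets us follow them.

At the end, $\xi=(1.47,2.46,5.07)$ and $\eta=(0,1.18,1.82)$, and $y_1=0$ exactly. Position 1 of this profile is the required arrangement. ∎

### A.3 From one reservoir to every contested arrangement

We first record two operations.

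**Exchange.** Suppose that item $j$ holds $(R,0)$ and item $i$ holds $(a,b)$, with $b\ge1$. Put $k=\lceil b/2\rceil$ and $T=R+a$. If $R\ge k$ and $T\ge5b$, then improving moves lead to $(k,b)$ on $j$ and $(T-k,0)$ on $i$.

To see this, transfer all but $k$ type $A$ agents from $j$ to $i$. These moves are improving because the source has no opponents. Then transfer all type $B$ agents from $i$ to $j$. By Lemma 1(c), it suffices that $k(T-k)\ge(k+b)^2$. This holds because

$$k(5b-k)-(k+b)^2=(2k-b)(b-k)\ge0.$$

The same operation is available with the types exchanged.

**Clearing.** Suppose that three items hold $(R_a,0)$, $(0,R_b)$ and $(a,b)$, with $a,b\ge1$. Put $k=\lceil b/2\rceil$, and assume that

$$R_a\ge k,\qquad R_a+a\ge5b,\qquad R_b+b\ge5k.\tag{5}$$

Then we can make these items hold $(R_a+a-1,0)$, $(0,R_b+b-1)$ and $(1,1)$, in some order.

Indeed, one exchange replaces the mixed item $(a,b)$ by $(k,b)$. The three items then satisfy (5) with the types exchanged. Writing $k'=\lceil k/2\rceil$, the required inequalities are

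$$R_b\ge5k-b\ge k',\qquad R_b+b\ge5k,\qquad R_a+a\ge5b\ge5k'.$$

So we may alternate exchanges of the two types. Each sets one entry of the mixed item to half of the other, rounded up. After $O(1+\log b)$ exchanges, the mixed item is $(1,1)$.

**Proof of Lemma 7.** Call the three items of Lemma 6 I, II and III. Perform the eight transfers below, where counts are in units of $m$. The last two columns bound the quantity $(\text{opponents})/(\text{size})^2$ at the target and at the source after each transfer.

| Transfer | I | II | III | Target | Source |
|---|---|---|---|---|---|
| start | $(2.46+\Delta,0)$ | $(5.07+\Delta,1.18)$ | $(1.47+\Delta,1.82)$ | | |
| $A$: I → II | $(0.32,0)$ | $(7.21+2\Delta,1.18)$ | $(1.47+\Delta,1.82)$ | $>0$ | $0$ |
| $B$: II → I | $(0.32,1.18)$ | $(7.21+2\Delta,0)$ | $(1.47+\Delta,1.82)$ | $>0.142$ | $<0.139$ |
| $A$: II → III | $(0.32,1.18)$ | $(0.02,0)$ | $(8.66+3\Delta,1.82)$ | $>0$ | $0$ |
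| $B$: III → I | $(0.32,1.48)$ | $(0.02,0)$ | $(8.66+3\Delta,1.52)$ | $>0.098$ | $<0.084$ |
| $B$: III → II | $(0.32,1.48)$ | $(0.02,0.37)$ | $(8.66+3\Delta,1.15)$ | $>0.131$ | $<0.091$ |
| $A$: I → II | $(0,1.48)$ | $(0.34,0.37)$ | $(8.66+3\Delta,1.15)$ | $>0.733$ | $<0.676$ |
| $A$: III → II | $(0,1.48)$ | $(0.5,0.37)$ | $(8.5+3\Delta,1.15)$ | $>0.488$ | $<0.013$ |
| $B$: III → II | $(0,1.48)$ | $(0.5,1.52)$ | $(8.5+3\Delta,0)$ | $>0.122$ | $<0.118$ |

The source bounds are computed at $\Delta=0$. They remain valid for $\Delta\ge0$, since $b/(a+b)^2$ decreases in $a$, and so does $a/(a+b)^2$ for $a\ge b$.

We can realize every row in integers, with the zeros exact and with an error of $O(1)$ agents in the other entries. The comparisons with a nonzero source value have fixed positive margins, so they survive this rounding when $m$ is large. By Lemma 1(c), all the moves are improving.

Items I and III are now reservoirs. Item II satisfies (5) with the types exchanged, because $1.48>0.25$, $3>5\cdot0.5$ and $9>5\cdot0.25$. Clear it. The reservoirs then hold at least $9m-1$ type $A$ agents and $3m-1$ type $B$ agents.

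Every remaining item $(a,b)$ has $|b-m|\le2$, so it satisfies (5) for large $m$. Clear these items in turn. A completed clearing never shrinks either reservoir, so (5) continues to hold for the items that remain. The result is a segregated arrangement. ∎

**Proof of Lemma 8.** An exchange between a reservoir and an item holding $(1,1)$ swaps their contents. Since $M\ge3$, there is at least one item holding $(1,1)$. A bounded number of exchanges therefore places the two reservoirs on any two prescribed items.

Let $(a_i^*,b_i^*)$ be the desired contested arrangement, with sizes $n_i^*$. Number the items so that

$$\frac{a_1^*}{(n_1^*)^2}\ge\frac{a_2^*}{(n_2^*)^2}.$$

Place the type $A$ reservoir on item 1 and the type $B$ reservoir on item 2.

From the reservoirs, fill each item $i\ge3$ up to $(a_i^*,b_i^*)$. Then transfer $a_2^*$ type $A$ agents from item 1 to item 2. All these moves are improving, because the source has no opponent and the target has at least one.

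Items 1 and 2 now hold $(a_1^*,0)$ and $(a_2^*,b_1^*+b_2^*)$. Finally, transfer $b_1^*$ type $B$ agents from item 2 to item 1. This is improving by Lemma 1(c) and our numbering. ∎

**Proof of Theorem 2.** Reachability follows from Lemmas 2, 6, 7 and 8. Every sink equilibrium therefore contains all contested arrangements, and so there is only one.

It remains to count moves from a balanced start. Lemma 6 uses $O(m)$ changes of profile, each taking $O(m)$ moves. Lemma 7 uses $O(M\log m)$ transfers, each taking at most $N$ moves. Lemma 8 uses $O(N)$ moves. Since $Mm=O(N)$, the total is $O(N^2)$. ∎

### A.4 Two items

**Proof of Theorem 3.** Write $\theta=2\kappa+1$, so that $\kappa\in\{4,5\}$. Here $s_a=N_a$, $s_b=N_b$ and $n=N$. By Lemma 2, we may start from a balanced arrangement.

Suppose that one item leads the other by an odd number $Y\le N_b-2$ of type $B$ agents. Suppose also that its lead in type $A$ agents, which may be negative, is at most $\kappa Y+1$. This holds at the start with $Y=1$.

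Transfer type $A$ agents to this item until its type $A$ lead is $X=\kappa Y+1$. This number has the same parity as $N_a$ and is smaller than $N_a$. The moves are improving by Lemma 1(d).

Next, transfer $Y+1$ type $B$ agents to the other item, so that it leads by $h=Y+2$. Then $E=(\kappa-1)Y$, and (2) becomes

$$2(\kappa-1)Y\,\frac{N_a}{N}>(\kappa Y+1)\Big(1+\frac{E^2-1}{N^2}\Big).$$

We have $N_a/N>\theta/(\theta+1)$ and $E/N<(\kappa-1)/(\theta+1)$.

For $\kappa=5$, it therefore suffices that $\frac{22}3Y\ge\frac{10}9(5Y+1)$, which holds for all $Y\ge1$. For $\kappa=4$ and $Y\ge3$, it suffices that $5.4Y\ge1.09(4Y+1)$, which also holds. For $\kappa=4$ and $Y=1$, the right side is $5(1+8/N^2)<5.4$.

Thus the type $B$ transfer is improving. It restores our hypothesis, with the items interchanged and $Y$ increased by 2.

Repeat until $Y=N_b$. One item then has no type $B$ agent, and all but one of its agents can move to the other item by Lemma 1(c). ∎
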